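\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pcost}{\widehat{\mathrm{cost}}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Proof of the Regret Bounds for\\
Smoothed Online Combinatorial Optimization with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smoothed online combinatorial optimization, a learner picks a discrete decision in each round, pays a cost it could not see beforehand, and pays again for any change of decision. Wang, Song, Theocharous and Mahadevan showed that planning with imperfect predictions gives dynamic regret at most $2BI$, where $B$ is the largest switching cost and $I$ is the number of planning windows. From this they derived sublinear regret and three explicit rates. We give a shorter, self-contained proof of all these bounds. An exchange argument gives regret at most $B(2I-1)$, which is exact for their algorithm in the worst case. One pigeonhole inequality then gives sublinearity and all three rates.
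\end{abstract}

\section{Introduction}

We revisit the \emph{smoothed online combinatorial optimization} problem of \citet{wang2023}. At each time step, a learner commits to a feasible decision, and only then sees the parameter that determines its cost. The learner also pays for the distance between consecutive decisions. Its total payment is compared with that of the best decision sequence in hindsight, and the difference is the \emph{dynamic regret}.

The problem arises when a discrete allocation must follow changing demand and reallocation is expensive, as with data streams assigned to servers. Demand can often be forecast, though less accurately the further ahead one looks. The algorithm of Wang et al.\ therefore plans over the longest window whose total uncertainty is worth at most one switch. Their main theorem bounds its regret by $2BI$, and their bounds in terms of the horizon $T$ come from counting the windows.

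In this paper, we prove the same bounds, for the same algorithm and under the same assumptions, by a simpler argument.

\subsection*{Main Contribution}

Our proof has two steps, and neither uses an outside result.
\begin{itemize}
\item \textbf{Bounding the regret.} The original proof first establishes a fixed-horizon theorem. It then introduces an auxiliary offline optimum in every window, because the learner and the benchmark enter that window from different decisions. We instead overwrite the benchmark with the learner's decisions from left to right. The two sequences being compared then always enter the window from the same decision, so no auxiliary optimum is needed (Theorems~\ref{thm:windows} and~\ref{thm:main}).
\item \textbf{Counting the windows.} The original proof of the rates solves the nonlinear recurrence $T_{i+1}\ge T_i+AT_i^{\alpha}$ in three cases. One case rests on a further lemma, proved by differentiating in an exponent and applying the mean value theorem. We replace both lemmas by the fact that an interval holds few well-separated points (Theorem~\ref{thm:sublinear} and Corollary~\ref{cor:rates}).
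\end{itemize}
The first step gives the slightly sharper bound $B(2I-1)$, and an example with two decisions attains it (Section~\ref{sec:tight}). The lower bound of Wang et al.\ for arbitrary algorithms and their heuristic offline solver are separate results, which we do not revisit.

\subsection{Related Work}

\paragraph{Smoothed online convex optimization with predictions}
Executing an optimal plan for a whole window and then replanning is known as fixed horizon control. \citet{lin2012} analyzed it with exact predictions, and \citet{chen2015,chen2016} and \citet{comden2019} studied it and its generalizations with noisy ones. The idea of charging regret to window boundaries and to prediction errors comes from this literature, and we make the same two charges. Those analyses compare two trajectories window by window and correct for their different starting points. Their windows have a fixed length, so the counting problem does not arise.

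\paragraph{Non-convex and combinatorial decisions}
\citet{lin2019} obtain competitive ratios for non-convex costs from exact predictions, under a growth condition and an approximate triangle inequality. The model, the algorithm and the bounds studied here are due to \citet{wang2023}. Theirs is the only earlier proof of these bounds that we know.

\paragraph{Exchange arguments and recurrences}
Both of our tools are standard elsewhere. Turning an optimal solution into a greedy one piece by piece is the usual exchange argument \citep{kleinberg2006}. The two recurrences in our count, one halving its argument and one taking a root of it, are familiar from divide and conquer and from van Emde Boas trees \citep{cormen2009}. Our contribution is to show that these tools suffice here.

\section{Problem Statement}

An instance consists of a decision set $\X$ with a metric $d$, an initial decision $x_0\in\X$, a cost function $f:\X\times\Theta\to\R_{\ge0}$, and parameters $\theta_1,\theta_2,\ldots$ in a subset $\Theta$ of a normed space. The learner chooses $x_s\in\X$ before it sees $\theta_s$. A sequence $y=(y_1,\dots,y_T)\in\X^T$ has total cost
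\[
\cost(y)=\sum_{s=1}^{T}\bigl(f(y_s,\theta_s)+d(y_s,y_{s-1})\bigr),
\qquad y_0=x_0 .
\]
As in \citet{wang2023}, minima over decisions are taken to be attained. This is automatic when $\X$ is finite.

\begin{definition}
The dynamic regret of a learner who plays $x=(x_1,\dots,x_T)$ is
\[
\Reg_T=\cost(x)-\min_{y\in\X^T}\cost(y).
\]
\end{definition}

\subsection{Example: Assigning Streams to Servers}

In the application studied by Wang et al., a decision places each data stream on a server, and $\theta_s$ lists the traffic of the streams at time $s$. The cost $f$ is the load of the busiest server, and $d$ is the price of migrating streams.

\paragraph{Paper structure}
We first bound the regret for an arbitrary choice of windows. We then specialize to the dynamic windows of Wang et al.\ and count them. Finally, we show that the regret bound is attained. Appendix~\ref{app:boundary} treats two boundary cases of the window rule.

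\section{Planning Using Predictions}

We work under the three assumptions of \citet{wang2023}.

\begin{assumption}\label{as:lip}
For all $x\in\X$ and $\theta,\theta'\in\Theta$, we have $|f(x,\theta)-f(x,\theta')|\le L\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}\label{as:diam}
The largest switching cost $B=\sup_{x,y\in\X}d(x,y)$ is finite.
\end{assumption}

We take $L,B>0$. If $B=0$ there is only one decision, and if $L=0$ the algorithm below solves the offline problem in one window. The regret is zero in both cases.

\subsection{Predictions and Their Uncertainty}

\begin{assumption}\label{as:pred}
At time $t$, the learner receives for every $s\ge t$ a prediction $\theta^{(t)}_s\in\Theta$ and an uncertainty $\epsilon^{(t)}_s$ such that $\|\theta_s-\theta^{(t)}_s\|\le\epsilon^{(t)}_s$.
\end{assumption}

Wang et al.\ also assume that $\epsilon^{(t)}_s$ is monotone in $s$ and in $t$. We do not need this.

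\subsection{Planning with Arbitrary Windows}

A \emph{window} is a set of consecutive time steps $\{t,\dots,t+S-1\}$ with $S\ge1$. To \emph{plan} this window, the learner finds a minimizer $(x_t,\dots,x_{t+S-1})$ of
\begin{equation}\label{eq:plan}
\sum_{s=t}^{t+S-1}\bigl(f(y_s,\theta^{(t)}_s)+d(y_s,y_{s-1})\bigr),
\qquad y_{t-1}=x_{t-1},
\end{equation}
over $(y_t,\dots,y_{t+S-1})\in\X^S$, and plays it.

Fix a run in which $\{1,\dots,T\}$ is divided into $I$ windows, each planned in this way. For $s\le T$, write $\hat\theta_s=\theta^{(t)}_s$ and $\hat\epsilon_s=\epsilon^{(t)}_s$, where $t$ is the start of the window containing $s$.

\begin{theorem}\label{thm:windows}
Under Assumptions~\ref{as:lip}--\ref{as:pred}, every such run satisfies
\[
\Reg_T\le B(I-1)+2E,
\qquad\text{where } E=L\sum_{s=1}^T\hat\epsilon_s .
\]
\end{theorem}

\begin{proof}
Let $\pcost$ be $\cost$ with each $\theta_s$ replaced by $\hat\theta_s$. By Assumptions~\ref{as:lip} and~\ref{as:pred}, the two differ by at most $E$ on every sequence.

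Take any sequence $y$ and overwrite it with $x$, one window at a time, from left to right. When the window $\{t,\dots,t+S-1\}$ is overwritten, the decision before it is already $x_{t-1}$. The terms of $\pcost$ indexed by this window therefore sum to \eqref{eq:plan}, and writing in a minimizer cannot increase that sum. The only other term affected is the switching cost at time $t+S$. It rises by at most $B$, and it is absent for the last window. Hence $\pcost(x)\le\pcost(y)+B(I-1)$, and so $\cost(x)\le\cost(y)+B(I-1)+2E$.
\end{proof}

The only property of $d$ used here is $0\le d\le B$. The case $I=1$, with the clock started at time $t$, is the fixed-horizon theorem of Wang et al., and it needs no bound on $d$.

\subsection{Dynamic Planning Windows}

Algorithm~\ref{alg:dfp} makes each window as long as possible subject to
\begin{equation}\label{eq:rule}
2L\sum_{s=t}^{t+S-1}\epsilon^{(t)}_s\le B .
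\end{equation}
As in the original analysis, the last window ends at $T$, and $S=1$ is assumed to satisfy \eqref{eq:rule}. Appendix~\ref{app:boundary} covers the cases in which these conventions are dropped.

\begin{algorithm}[ht]
\caption{Dynamic Future Planning \citep{wang2023}}
\label{alg:dfp}
\begin{algorithmic}[1]
\STATE $t\leftarrow1$, $I\leftarrow0$.
\WHILE{$t\le T$}
\STATE Let $S$ be the largest integer in $\{1,\dots,T-t+1\}$ that satisfies \eqref{eq:rule}.
\STATE Play a minimizer of \eqref{eq:plan} at times $t,\dots,t+S-1$.
\STATE $t\leftarrow t+S$, $I\leftarrow I+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:lip}--\ref{as:pred}, a run of Algorithm~\ref{alg:dfp} with $I$ windows satisfies
\[
\Reg_T\le B(2I-1)\le 2BI .
\]
\end{theorem}

\begin{proof}
Summing \eqref{eq:rule} over the windows gives $2E\le BI$. Now apply Theorem~\ref{thm:windows}.
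\end{proof}

To obtain bounds in terms of $T$, we count the windows. Call a window \emph{full} if it is not the last one. A full window ends before $T$, so it was stopped by \eqref{eq:rule}. If it starts at $t$ and has length $S$, then
\begin{equation}\label{eq:full}
2L\sum_{s=1}^{S+1}\epsilon^{(t)}_{t+s-1}>B .
\end{equation}
For real $v>0$, let $N(v)$ be the number of windows that start at or before time $v$. Thus $N(v)\le\lfloor v\rfloor$ and $N(T)=I$. Suppose that every full window starting after time $u$ has length at least $m>0$. Then the starting times in $(u,v]$ are at least $m$ apart, so
\begin{equation}\label{eq:count}
N(v)\le N(u)+1+\frac{v}{m}
\qquad\text{for all } v\ge u .
\end{equation}
Each of the remaining bounds follows from a choice of $u$ in \eqref{eq:count}.

\begin{theorem}\label{thm:sublinear}
Under Assumptions~\ref{as:lip}--\ref{as:pred}, suppose that $\epsilon^{(t)}_{t+s-1}\to0$ as $t\to\infty$ for each fixed $s\ge1$. Then Algorithm~\ref{alg:dfp} has $\Reg_T=o(T)$.
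\end{theorem}

\begin{proof}
Fix an integer $m\ge1$. There is a $u>0$, independent of $T$, such that $S=m$ satisfies \eqref{eq:rule} for all $t>u$. Full windows starting after $u$ then have length at least $m$, so \eqref{eq:count} gives $I\le u+1+T/m$ for $T\ge u$. Since $m$ is arbitrary, $I=o(T)$, and Theorem~\ref{thm:main} applies.
\end{proof}

A polynomial bound on the uncertainty gives explicit rates.

\begin{corollary}\label{cor:rates}
Under Assumptions~\ref{as:lip}--\ref{as:pred}, suppose that $\epsilon^{(t)}_{t+s-1}\le Ds^a/t^b$ for all $s,t\ge1$, with constants $a,b\ge0$ and $D>0$. Then Algorithm~\ref{alg:dfp} has
\[
\Reg_T=
\begin{cases}
O\bigl(T^{1-\frac{b}{a+1}}\bigr) & \text{if } b<a+1,\\
O(\log T) & \text{if } b=a+1,\\
O(\log\log T) & \text{if } b>a+1.
\end{cases}
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to bound $I=N(T)$. Put $\alpha=b/(a+1)$ and $C=2(2LD/B)^{1/(a+1)}$. For a full window, \eqref{eq:full} and $S+1\le2S$ give $B<2LD(2S)^{a+1}/t^b$, that is, $S>t^\alpha/C$. We may therefore take $m=u^\alpha/C$ in \eqref{eq:count}:
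\[
N(v)\le N(u)+1+\frac{Cv}{u^{\alpha}}
\qquad(0<u\le v).
\]

If $\alpha\le1$, take $u=v/2$. For $v\ge1$ this gives $N(v)\le N(v/2)+(1+2C)v^{1-\alpha}$, and hence
\[
N(T)\le(1+2C)\sum_{j=0}^{\lfloor\log_2T\rfloor}(T/2^j)^{1-\alpha}.
\]
The sum is $O(T^{1-\alpha})$ when $\alpha<1$ and $O(\log T)$ when $\alpha=1$.

If $\alpha>1$, take $u=v^{1/\alpha}$. For $v\ge1$ this gives $N(v)\le N(v^{1/\alpha})+1+C$. Each application divides $\log_2 v$ by $\alpha$, and we stop once $v\le2$. Hence, for $T\ge2$,
\[
N(T)\le2+(1+C)\lceil\log_\alpha\log_2T\rceil . \qedhere
\]
\end{proof}

This count also avoids a small error in the original recurrence lemma. For $\alpha>1$, that lemma asserts that $T_1=1$ and $T_{i+1}\ge T_i+AT_i^\alpha$ imply $T_i\ge(A+1)^{\alpha^{i-2}}$. With $A=10^{-3}$ and $\alpha=3$, the recurrence allows $T_i=i$ for $i\le10$, while the asserted lower bound on $T_{10}$ exceeds $700$. Corollary~\ref{cor:rates} shows that the stated rates are nevertheless correct.

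\subsection{Tightness of the Regret Bound}\label{sec:tight}

The bound $B(2I-1)$ cannot be lowered for Algorithm~\ref{alg:dfp}, for any $I$. Take $\X=\{0,1\}$, $\Theta=[0,1]$, $x_0=0$, $f(x,\theta)=|x-\theta|$ and $d(x,y)=|x-y|/2$, so that $L=1$ and $B=1/2$. Let every parameter be $1$, every prediction $3/4$, and every uncertainty $1/4$. All windows then have length one, so $I=T$.

From decision $0$, staying and switching both have predicted cost $3/4$. A learner who breaks ties by staying pays $T$, whereas switching at once costs $1/2$ in total. The regret is $T-1/2=B(2I-1)$. Lowering all parameters and predictions by a small $\delta>0$ makes staying the unique minimizer and leaves regret at least $B(2I-1)-2\delta T$. So no tie-breaking rule improves the bound.

\section{Conclusion}

The regret bounds of \citet{wang2023} follow from two observations. Overwriting a benchmark with the learner's plans, from left to right, adds at most one switch per window to its predicted cost. The starting times of long windows are far apart, so there are few of them. The first observation gives the main theorem with its exact constant, and the second turns it into sublinear regret and the three rates.

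\appendix
\section{Boundary Cases of the Window Rule}\label{app:boundary}

\paragraph{A last plan that runs past $T$}
The original pseudocode does not cap $S$ at $T-t+1$, although its analysis ends the last window at $T$. The bound $2BI$ also holds without the cap. Suppose that the last plan is $(x_t,\dots,x_e)$ with $e>T$, and that costs are counted up to time $T$. The starting times of the windows are unchanged, so $I$ is unchanged and $2E\le BI$ still holds.

In \eqref{eq:plan}, compare the last plan with $(y_t,\dots,y_T,x_{T+1},\dots,x_e)$. Their terms after time $T$ agree, except for the switching costs at time $T+1$, which differ by at most $B$. Since the plan is optimal, the last overwrite in the proof of Theorem~\ref{thm:windows} raises $\pcost$ by at most $B$, like every earlier one. Thus $\Reg_T\le BI+2E\le2BI$. Theorem~\ref{thm:sublinear} and Corollary~\ref{cor:rates} follow as before.

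\paragraph{A step at which no window fits}
If $2L\epsilon^{(t)}_t>B$, then no $S\ge1$ satisfies \eqref{eq:rule}. Wang et al.\ exclude this case from their analysis and suggest replanning after one step. If the algorithm takes $S=1$ at such times, Theorem~\ref{thm:windows} gives
\[
\Reg_T\le B(2I-1)+\sum_{t=1}^T\max\bigl\{0,\;2L\epsilon^{(t)}_t-B\bigr\}.
\]
These one-step windows also satisfy \eqref{eq:full}, so all our bounds on $I$ remain valid. The added sum is $O(1)$ whenever $\epsilon^{(t)}_t\to0$, which covers Theorem~\ref{thm:sublinear} and the case $b>0$ of Corollary~\ref{cor:rates}. When $b=0$, the sum is at most $2LDT$, which is within the claimed rate. Both results therefore hold without assuming that a window always fits.

\end{document}
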